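# Correlated Experts with Costly Observations: Near-Minimax Regret for Every Loss Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators and model-based judges tend to err together, so a few paid queries can reveal much about the experts who were not queried. We determine what this is worth, up to polylogarithmic factors, in the costly-observation model of Reyzin, Saha and Wu. There are $K$ experts with known prices $p_1\ge\dots\ge p_K$, queries are made in one batch per round, and an oblivious adversary fixes the losses for $T$ rounds. Suppose the loss matrix is within mean squared error $\sigma_i^2$, on each row $i$, of some matrix of rank at most $d$. Then the minimax expected regret is $\widetilde\Theta(T\min\{1,\varepsilon\})$, where $\varepsilon$ solves

$$\varepsilon^2T=1+\sum_{i\le d}\min\Big\{1,\frac{p_i}{\varepsilon}\Big\}+\sum_{i\le K}\min\Big\{1,\ \frac{p_i}{\varepsilon},\ p_i\sqrt d+\frac{p_i\sigma_i^2}{\varepsilon}\Big\}.$$

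One polynomial-time algorithm attains this rate for all $(d,\sigma)$ at once, without knowing them or the factors. It is also near-minimax for every profile of bounds on the spectral tails of the losses, taken within tiers of similar price. For equal prices and $K\ge T$, polynomially decaying spectra give every exponent of $T$ strictly between $1/2$ and $2/3$. The lower bounds assume that prices differ by at most $1/2$, and that the class is defined by approximations of rank at least $4$.

## 1 INTRODUCTION

A labeling platform may have thousands of workers, but their mistakes are seldom unrelated. Workers share instructions and training, and LLM judges share data and base models. Their losses often look like a few common factors plus individual noise. This is a main reason to pay several experts for the same item: only joint observations show how their losses are related.

We study this effect in the model of Reyzin et al. [2026]. In each round the learner queries a set of experts, pays their prices, follows one of them, and sees the losses of the set. Regret is measured against the best single expert, price included. Reyzin et al. give worst-case bounds in terms of the largest price, and they name correlated experts as an open direction.

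Known guarantees for this model make no use of correlation. With a common price $p$, the worst-case regret is about $\min\{\sqrt{KT},\sqrt T+(pK)^{1/3}T^{2/3}\}$, so extra queries stop helping once $T\gtrsim K/p^2$. Correlation does not help without extra queries either. Theorem 8 implies that a learner who never makes them suffers regret $\widetilde\Omega(\min\{T,\sqrt{KT}\})$ on matrices of rank four.

The two resources are much stronger together. Take $p=1/K$, a constant number of unknown factors, and individual errors of size $\sigma$. The regret is then $\widetilde O(\sqrt T+\sigma^{2/3}T^{2/3})$, with only logarithmic dependence on $K$. This paper gives the trade-off for all prices and all levels of approximation. None of its upper bounds requires the loss matrix to have low rank.

### 1.1 RELATED WORK

**Paid Observations.** Seldin et al. [2014] introduced bandits with paid observations, including arm-dependent prices. Amin et al. [2015] considered a budget in each round. Reyzin et al. [2026] study the protocol used here, in which the comparator also pays its price. Thune and Seldin [2018] exploit a small loss range with one extra observation per round. Saad et al. [2023] adapt to pairwise covariances in stochastic best-arm identification.

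**Low-Rank Experts.** Hazan et al. [2016] and Koren and Livni [2017] exploit an unknown low-dimensional subspace when all losses are observed for free. Barman et al. [2018] treat other structured loss sets under full information. Our learner has to buy the data from which the structure is learned.

**Linear Bandits.** With $d$ known features, bandit feedback gives regret $\widetilde O(\sqrt{dT})$ [Bubeck et al., 2012]. Errors in the features are amplified by a factor $\sqrt d$ [Lattimore et al., 2020, Liu et al., 2024]. Here the features are unknown, and purchases remove the bias caused by their errors.

**Techniques.** Sampling vectors by squared residual is due to Deshpande et al. [2006], with online versions by Bhaskara et al. [2019] and Braverman et al. [2020]. Log-determinant analyses of online sampling appear in Cohen et al. [2016]. Lemma 1 is a bound of this kind, and we prove it directly. Our estimator combines a doubly robust correction [Dudík et al., 2011], occasional full observation [Cesa-Bianchi et al., 2005], and a bonus that cancels bias, as in Auer et al. [2002]. Kocák and Carpentier [2023] also organize exploration by level sets of the weights. Hiding a good arm behind shared noise follows Gerchinovitz and Lattimore [2016].

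**Main Contributions.** All results concern expected regret against an oblivious adversary. The lower bounds need $d\ge4$ and $p_1-p_K\le1/2$.

- **Factor Models with Heterogeneous Prices and Noise.** We find the minimax regret, up to a factor $O(\log^{3.5}KT)$, for every price vector, rank and vector of individual errors (Theorems 3 and 8).
- **Arbitrary Spectra.** We do the same for every profile of spectral tails within price tiers (Theorems 5 and 9). This yields a continuum of rates between $T^{1/2}$ and $T^{2/3}$ (Corollary 6).
- **Adaptivity.** A single algorithm, given only the prices and the horizon, achieves all these bounds. Not knowing the rank, the errors or the spectrum therefore costs at most a polylogarithmic factor.

## 2 PROBLEM SETTING

An adversary fixes a matrix $L\in[0,1]^{K\times T}$ with columns $\ell_1,\dots,\ell_T$. In round $t$ the learner chooses $S_t\subseteq[K]$ and $I_t\in S_t$, and then observes $\ell_t(i)$ for $i\in S_t$. Its regret is

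$$R_T=\sum_{t=1}^T\Big(\ell_t(I_t)+\sum_{i\in S_t}p_i\Big)-\min_i\sum_{t=1}^T\big(\ell_t(i)+p_i\big).$$

To *buy* an expert is to put it in $S_t$. The *spending* in round $t$ is $\sum_{i\in S_t\setminus\{I_t\}}p_i$.

**Assumption 1 (Known prices).** *We have $K,T\ge4$. The learner knows $T$ and the prices $1\ge p_1\ge\dots\ge p_K\ge0$.*

**Assumption 2 (Price spread; lower bounds only).** *We have $p_1-p_K\le1/2$.*

Some restriction of the second kind is needed, since an expert of price $1$ can never beat an expert of price $0$.

**Tiers.** Let $\Lambda=\lceil\log_2KT\rceil\ge4$. Experts with $p_i\le2^{-\Lambda}$ are *negligible*: buying all of them costs at most $1/T$. The others form at most $\Lambda$ nonempty *tiers* $G=\{i:p/2<p_i\le p\}$, where $p\in\{1,1/2,\dots,2^{1-\Lambda}\}$. When discussing a tier $G$ at accuracy $\varepsilon$, we write $p$ for its price cap and set

$$n=|G|,\qquad a=\min\{1,p/\varepsilon\}.$$

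**Rates.** For a continuous nonincreasing function $N\ge1$, let $\varepsilon_N$ be the unique solution of $\varepsilon^2T=N(\varepsilon)$, and put

$$\mathcal R[N]=T\min\{1,\varepsilon_N\}.$$

One can read $N(\varepsilon)$ as the effective number of bandit arms at accuracy $\varepsilon$.

**Factor Classes.** A matrix $X$ with $T$ columns has a *$(d,\sigma)$-approximation* if some real matrix $M$ of rank at most $d$ satisfies $\frac1T\sum_t(X_{it}-M_{it})^2\le\sigma_i^2$ for every row $i$. For $1\le d\le K$ and $\sigma\in[0,1]^K$, let $\mathcal L(d,\sigma)$ be the set of loss matrices that have one. The errors may be correlated in any way.

## 3 MINIMAX REGRET

The complexity of the class $\mathcal L(d,\sigma)$ is

$$N_{d,\sigma}(\varepsilon)=1+\sum_{i\le d}\min\Big\{1,\frac{p_i}{\varepsilon}\Big\}+\sum_{i\le K}\min\Big\{1,\ \frac{p_i}{\varepsilon},\ p_i\sqrt d+\frac{p_i\sigma_i^2}{\varepsilon}\Big\}.$$

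The first sum pays for tracking the factors. In the second, each expert is handled in the cheapest of three ways: it is played as a bandit arm, bought directly, or predicted from the factors. Prediction costs $p_i\sqrt d$ for learning the relation and $p_i\sigma_i^2/\varepsilon$ for correcting its errors.

### 3.1 WARM-UP: LEARNING A SUBSPACE FROM RARE OBSERVATIONS

The algorithm grows a subspace by adding each loss vector with probability proportional to its squared distance from that subspace. The spectrum controls the resulting dimension.

**Lemma 1 (Residual sampling).** *Fix vectors $x_1,\dots,x_T$ and $\alpha>0$ with $\alpha\|x_t\|^2\le1$. Let $V_1=\{0\}$. With conditional probability $\alpha\,\mathrm{dist}^2(x_t,V_t)$ given the past, let $V_{t+1}=V_t+\mathbb Rx_t$. Otherwise let $V_{t+1}=V_t$. Then*

$$\mathbb E\dim V_{T+1}\le2\ln\det\Big(I+\alpha\sum_tx_tx_t^\top\Big).$$

*Proof.* Let $P_t$ be the orthogonal projector onto $V_t^\perp$, and put $C_t=I+\alpha P_t\big(\sum_{s\ge t}x_sx_s^\top\big)P_t$. If $P_tx_t=0$, then $C_{t+1}=C_t$. Otherwise set

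$$u=\frac{P_tx_t}{\|P_tx_t\|},\qquad\pi=\alpha\|P_tx_t\|^2,\qquad g=u^\top C_t^{-1}u.$$

Since $C_t\succeq I+\pi uu^\top$, we have $\pi g\le\pi/(1+\pi)\le1/2$.

If $x_t$ is not added, then $C_{t+1}=C_t-\pi uu^\top$, and the determinant is multiplied by $1-\pi g$. If it is added, then $C_{t+1}=uu^\top+(I-uu^\top)C_t(I-uu^\top)$, and by Cramer's rule the determinant is multiplied by $g$. The expected decrease of $\ln\det C_t$ is therefore

$$-\pi\ln g-(1-\pi)\ln(1-\pi g)\ge\pi(1-g)+(1-\pi)\pi g=\pi(1-\pi g)\ge\pi/2.$$

The expected increase of the dimension is $\pi$. Sum over $t$ and use $C_{T+1}=I$. ∎

### 3.2 ALGORITHM FOR ADVERSARIAL LOSSES

The algorithm runs exponential weights and makes three kinds of purchase. *Scouting* learns a subspace. *Sampling* estimates the part of the loss that lies in it. *Auditing* estimates the remainder.

Two devices keep the cost low. First, projecting onto a subspace can produce very large predictions for experts of high leverage, so these are peeled off and treated again on a smaller set. Second, each tier is split into groups, so that a few very noisy experts cannot force frequent audits of everyone.

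**Algorithm 1 (Factor-EXP3).** Run consecutive phases with $\varepsilon=T^{-1/2},2T^{-1/2},4T^{-1/2},\dots$ until the horizon ends. Once $\varepsilon>1$, follow expert $1$ and buy nothing else. A phase with $\varepsilon\le1$ works as follows.

*Initialization.* Put $B=\varepsilon^2T$ and $\eta=1/(12\Lambda\varepsilon T)$, and let $q$ be uniform on $[K]$. For each tier $G$, put $Q=B/a$.

- If $n\le Q$, the tier is *plain*. It has one group $F=G$, with subspace $V_F=\mathbb R^F$.
- Otherwise the tier is *compressed*. Put
$$D=\min\Big\{Q,\Big(\frac B{pn}\Big)^2\Big\},\quad J=\Big\lceil\frac QD\Big\rceil,\quad\rho=\frac{\varepsilon}{pn},\quad\alpha=\frac{p}{2a\varepsilon T}.$$
If $D<1$, stop the phase at once. Otherwise split $G$ into $J$ groups $F$ of size at most $2n/J$, each with subspace $V_F=\{0\}\subseteq\mathbb R^F$.

*Each round.* Write $\ell=\ell_t$ and $k_F=\dim V_F$.

1. **Form cells.** For each group $F$ and each $w\in\{1,1/2,\dots,2^{1-\Lambda}\}$, let $H=\{i\in F:w/2<q_i\le w\}$. Start with $A=H$, and repeat the following while $A\ne\emptyset$. Let $\Pi$ be the orthogonal projector of $\mathbb R^A$ onto the restriction $V_F|_A$. Put $A^\circ=\{i\in A:\Pi_{ii}\le2k_F/|A|\}$. Record the *cell* $(A,A^\circ)$, and replace $A$ by $A\setminus A^\circ$.

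2. **Query.** Draw $I_t\sim q$ and buy all negligible experts. Using independent randomness, do the following for each tier.
   - *Sample.* Let $m=\lceil\varepsilon/p\rceil$. Draw $m-1$ further experts from $q$, and buy those in $G$. Let $c_j$ count the occurrences of $j\in G$ among these draws and $I_t$.
   - *Audit (compressed tiers).* Buy each set $H$ with probability $\rho_H=\min\big\{1,\frac{\varepsilon w}p+\frac{1+\sqrt{2k_F}}{\varepsilon T}\big\}$. Let $\xi_H$ indicate this event.
   - *Scout (compressed tiers).* Buy all of $G$ with probability $\rho$.

3. **Estimate.** For each cell, put $y_j=c_j\ell_j/(mq_j)$ for $j\in A$, and let
$$z=\Pi y,\qquad r=(I-\Pi)\ell|_A,\qquad v_i=2a\Pi_{ii}/w.$$
For $i\in A^\circ$ with $\eta v_i\le1$, set
$$\hat\ell_i=\max\Big\{z_i,-\frac1{2\eta}\Big\}-\eta v_i+\frac{\xi_Hr_i}{\rho_H}.$$
In a plain tier $r=0$, and the last term is omitted. Set $\hat\ell_i=\ell_i$ for negligible experts, and $\hat\ell_i=0$ for all remaining experts.

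4. **Update.** Multiply $q_i$ by $e^{-\eta(\hat\ell_i+p_i)}$ and normalize. In each scouted tier, add $\ell|_F$ to $V_F$ with probability $\alpha\,\mathrm{dist}^2(\ell|_F,V_F)/\rho$, for each group $F$. Stop the phase if some tier now has $\sum_F\dim V_F>Q$.

The vector $r$ is needed only when $\xi_H=1$, and in that case $\ell|_A$ is observed. The parameters of a compressed tier are also valid. We have $n>Q\ge\varepsilon/p$, so $\rho<1$. If $D\ge1$, then $J\le n$ and

$$\frac QD\le J\le\frac{2Q}D,\qquad pn\sqrt D\le B,\qquad\frac{\alpha|F|}\rho\le\frac{(pn)^2}{aBJ}\le\frac{(pn)^2D}{B^2}\le1.\tag{1}$$

The running time is polynomial in $K$ and $T$.

**Regret Analysis of Algorithm 1.** Let $L_G$ consist of the rows of $L$ in tier $G$. Define

$$\Psi_G(\varepsilon)=\inf\Big[\min\{n,d\}\,a+\sum_{i\in G}\min\Big\{a,\ p\sqrt d+\frac{p\sigma_i^2}\varepsilon\Big\}\Big],\tag{2}$$

where the infimum is over all $d\ge1$ and $\sigma$ for which $L_G$ has a $(d,\sigma)$-approximation. This function is nonincreasing in $\varepsilon$.

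**Proposition 2.** *Let $L$ be any loss matrix. If $\varepsilon_0\ge T^{-1/2}$ and $\sum_G\Psi_G(\varepsilon_0)\le2\Lambda\varepsilon_0^2T$, then Algorithm 1 satisfies*

$$\mathbb E[R_T]\le900\Lambda^3T\min\{1,\varepsilon_0\}.$$

Appendix A contains the proof.

**Theorem 3 (Upper bound for factor classes).** *Under Assumption 1, for every $(d,\sigma)$ and every $L\in\mathcal L(d,\sigma)$, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le900\Lambda^3\,\mathcal R[N_{d,\sigma}].$$

*Proof.* Fix a tier. Its members have $p_i>p/2$, and hence so do the $\min\{n,d\}$ most expensive experts overall. Comparing (2) with $N_{d,\sigma}$ term by term gives $\Psi_G\le2N_{d,\sigma}$. There are at most $\Lambda$ tiers, so Proposition 2 applies with $\varepsilon_0=\varepsilon_{N_{d,\sigma}}$. ∎

**Corollary 4 (Equal prices).** *Suppose $p_i=p$ and $\sigma_i=\sigma$ for all $i$. Up to universal constants, $\mathcal R[N_{d,\sigma}]$ is the minimum of $T$, $\sqrt{KT}$, $\sqrt T+(pK)^{1/3}T^{2/3}$, and*

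$$\sqrt T+\min\big\{\sqrt{dT},\,(pd)^{1/3}T^{2/3}\big\}+d^{1/4}\sqrt{pKT}+(pK\sigma^2)^{1/3}T^{2/3}.$$

Appendix B contains the proof. The approximation error enters only through the last term, where it is multiplied by the price.

## 4 PROBLEM-DEPENDENT REGRET

A loss matrix has approximations of every rank, and the algorithm competes with the best of them in each tier. This gives a guarantee in terms of the whole spectrum.

**Notation.** For a matrix $X$ with $T$ columns and singular values $s_1\ge s_2\ge\cdots$, put $\mathrm{tail}_d(X)=\frac1T\sum_{j>d}s_j^2$. A *profile* $\tau$ is a family of numbers $\tau_{G,d}\ge0$, indexed by the tiers $G$ and by $4\le d\le K$. Define

$$\mathcal S(\tau)=\{L:\ \mathrm{tail}_d(L_G)\le\tau_{G,d}\text{ for all }G\text{ and }4\le d\le K\},$$

$$N_\tau(\varepsilon)=1+\sum_G\min\Big\{na,\ \min_{4\le d\le K}\Big(da+pn\sqrt d+\frac{p\,\tau_{G,d}}\varepsilon\Big)\Big\}.$$

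Every loss matrix lies in the class defined by its own tails.

**Theorem 5 (Spectral upper bound).** *Under Assumption 1, for every profile $\tau$ and every $L\in\mathcal S(\tau)$, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le900\Lambda^3\,\mathcal R[N_\tau].$$

*Proof.* Truncating the singular value decomposition of $L_G$ gives a $(d,\sigma)$-approximation with $\sum_i\sigma_i^2\le\tau_{G,d}$. Hence $\Psi_G\le da+pn\sqrt d+p\tau_{G,d}/\varepsilon$ for each $d$. We also have $\Psi_G\le2na$. So $\sum_G\Psi_G\le2N_\tau$, and Proposition 2 applies with $\varepsilon_0=\varepsilon_{N_\tau}$. ∎

Combined with Theorem 9, this determines the regret for polynomially decaying spectra.

**Corollary 6 (A continuum of rates).** *Let $K\ge T$, and let every price equal $P/K$, where $1\le P\le T$. Fix $\beta>0$. Over loss matrices with $\mathrm{tail}_d(L)\le Kd^{-\beta}$ for all $d\ge4$, the minimax regret is*

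$$\widetilde\Theta\big(P^\gamma T^{1-\gamma}\big),\qquad\gamma=\frac{2\beta+1}{4\beta+3}.$$

*Algorithm 1 attains this rate without knowing $\beta$.*

Appendix B contains the proof. The exponent of $T$ tends to $2/3$ as $\beta\to0$, and to $1/2$ as $\beta\to\infty$.

## 5 LOWER BOUND ANALYSIS

Both lower bounds use one construction. On most items the relevant experts share a common coin flip. On a rare item, an expert's loss is instead read from a private table. One expert has a slightly better table. Single observations are masked by the common coin, and joint observations help only when they fall on a rare item.

**Lemma 7 (Hard instances).** *Suppose Assumptions 1 and 2 hold. Let $E$ be a subset of a tier with price cap $p$, and let $\delta\in[T^{-1/2},1]$. Let $h_i\in[1,1/\delta]$, for $i\in E$, be integers with*

$$W:=\sum_{i\in E}\min\{1,ph_i\}\ge512\,\delta^2T.$$

*Then every algorithm has $\mathbb E[R_T]\ge\delta T/32$ on some loss matrix with these properties:*

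1. *The rows outside $E$ are constant in time, so the rank is at most $|E|+1$.*
2. *If all $h_i$ equal $h$, the rank is at most $2h^2+2$.*
3. *It has a $(2,\sigma)$-approximation with $\sigma_i^2=h_i\delta$ on $E$ and $\sigma_i=0$ elsewhere.*

*In addition, every algorithm has $\mathbb E[R_T]\ge c_0\sqrt T$ on some loss matrix of rank at most $3$, where $c_0>0$ is universal.*

Appendix C contains the proof.

### 5.1 A LOWER BOUND ON MINIMAX REGRET

**Theorem 8 (Lower bound for factor classes).** *Suppose Assumptions 1 and 2 hold. Let $4\le d\le K$ and $\sigma\in[0,1]^K$. For every algorithm there is $L\in\mathcal L(d,\sigma)$ with*

$$\mathbb E[R_T]\ge c\,\Lambda^{-1/2}\,\mathcal R[N_{d,\sigma}],$$

*where $c>0$ is universal.*

*Proof.* Write $N=N_{d,\sigma}$ and $\delta=\min\{1,\varepsilon_N\}/(100\sqrt\Lambda)$. It suffices to prove a lower bound of order $\delta T$. If $\delta<T^{-1/2}$, the last statement of Lemma 7 gives one.

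Otherwise $\delta^2T\ge1$, and monotonicity gives $N(\delta)\ge10^4\Lambda\delta^2T$. The constant term and the negligible experts contribute at most $2$ to $N(\delta)$. So some tier $G$ contributes at least $9999\,\delta^2T$.

Consider three choices in Lemma 7, and call the corresponding sums $W_1,W_2,W_3$:

- $E=\{i\in G:i<d\}$, with $h_i=\lfloor1/\delta\rfloor$.
- $E=G$, with $h_i=\lfloor\min\{1/\delta,\sqrt d/2\}\rfloor$.
- $E=\{i\in G:\sigma_i^2\ge\delta\}$, with $h_i=\lfloor\sigma_i^2/\delta\rfloor$.

By properties 1, 2 and 3 respectively, each choice produces matrices in $\mathcal L(d,\sigma)$.

The contribution of $G$ to the first sum in $N(\delta)$ is at most $2W_1+1$. For the second sum, each $i\in G$ satisfies

$$\min\Big\{1,\frac{p_i}\delta,p_i\sqrt d+\frac{p_i\sigma_i^2}\delta\Big\}\le2\min\Big\{1,\frac p\delta,p\sqrt d\Big\}+\mathbf 1\{\sigma_i^2\ge\delta\}\min\Big\{1,\frac{p\sigma_i^2}\delta\Big\}.$$

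So the contribution of $G$ to that sum is at most $8W_2+2W_3$. It follows that $12\max_jW_j+1\ge9999\,\delta^2T$. Some $W_j$ is therefore at least $512\,\delta^2T$, and Lemma 7 applies. ∎

### 5.2 AN INSTANCE-DEPENDENT LOWER BOUND

**Theorem 9 (Spectral lower bound).** *Suppose Assumptions 1 and 2 hold. For every profile $\tau$ and every algorithm there is $L\in\mathcal S(\tau)$ with*

$$\mathbb E[R_T]\ge c\,\Lambda^{-1/2}\,\mathcal R[N_\tau],$$

*where $c>0$ is universal.*

*Proof.* Define $\delta$ as in the previous proof, now with $N=N_\tau$. Again we may assume $\delta\ge T^{-1/2}$. Put $b=512\,\delta^2T$. Some tier $G$ contributes at least $9999\,\delta^2T\ge16b$ to $N_\tau(\delta)$. With $a=\min\{1,p/\delta\}$, this means

$$na\ge16b,\qquad da+pn\sqrt d+p\tau_{G,d}/\delta\ge16b\quad(4\le d\le K).$$

Let $d^*$ be the least $d\ge4$ with $da+pn\sqrt d\ge8b$. Then $d^*\le K$, and

$$\tau_{G,d}\ge8b\delta/p\qquad(4\le d<d^*).\tag{3}$$

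If $pn\sqrt{d^*}\ge4b$, put $k'=n$. Otherwise $d^*a\ge4b$, and we put $k'=\min\{n,d^*-1\}$. In both cases $k'a\ge3b$. Now take

$$k=\min\{k',\lceil b/p\rceil\},\qquad h=\lceil b/(pk)\rceil.$$

Then $k\ge b$ and $b\le pkh\le b+pk\le3b$. If $h>1$, then $k=k'$ and $h\le2b/(pk')\le1/\delta$. So Lemma 7 applies to any $k$ members of $G$, with all $h_i=h$.

It remains to check that the resulting matrix lies in $\mathcal S(\tau)$. Its rank is at most $d^*$, for the following reasons. In the first case, either $h=1$ or $h\le2b/(pn)\le\sqrt{d^*}/2$, so $2h^2+2\le d^*$. In the second case, $k+1\le d^*$. Hence all tails with $d\ge d^*$ vanish.

For $4\le d<d^*$, property 3 and (3) give

$$\mathrm{tail}_d(L_G)\le kh\delta\le3b\delta/p\le\tau_{G,d}.$$

The rows in any other tier form a matrix of rank at most one. ∎

## 6 CONCLUSION

Up to polylogarithmic factors, and under the stated restrictions, we have determined the minimax regret with costly observations for every factor class and every spectral profile. One algorithm achieves all these rates. It learns the dependence among experts from occasional joint queries and corrects its predictions with paid audits.

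Several questions remain. The bounds differ by a factor $O(\log^{3.5}KT)$. They are minimax over classes, so finer structure, such as sparse or nonlinear dependence, may allow smaller regret on particular matrices. The lower bound uses the fact that each round's queries are chosen in one batch, and we do not know the rate when they may be chosen sequentially. Adaptive adversaries and gap-dependent bounds under correlation are also left open.

## A PROOFS FOR SECTION 3

### A.1 ONE ROUND

Fix a round of a phase with $\varepsilon\le1$, and condition on the past. Put $x_i=\hat\ell_i+p_i$ and

$$\Gamma_t=\sum_G\frac p\varepsilon\sum_{F\text{ in }G}\mathrm{dist}^2(\ell_t|_F,V_F).$$

**Lemma 10.** *The following hold.*

- *(a) $\eta x_i\ge-1$ and $\mathbb E\hat\ell_i\le\ell_i$ for every $i$.*
- *(b) $\sum_iq_i(\ell_i-\mathbb E\hat\ell_i)\le2\eta\Lambda^3B+1/T$.*
- *(c) $\sum_iq_i\mathbb Ex_i^2\le15+6\Lambda^3B+3\Lambda\Gamma_t$.*
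- *(d) The expected spending is at most $8\Lambda\varepsilon+1/T$.*

*Proof.* **Counting cells.** Since $\operatorname{tr}\Pi\le k_F$, we have $|A^\circ|\ge|A|/2$. Each set $H$ thus produces at most $\log_2K+1\le\Lambda$ cells, and each group produces at most $\Lambda^2$. Every tier has $\sum_Fk_F\le Q=B/a$ at the start of the round. Therefore

$$\sum_{\text{cells}}ak_F\le\Lambda^3B.\tag{4}$$

The sets $A^\circ$ are disjoint. They cover all non-negligible experts with $q_i>2^{-\Lambda}$. The other non-negligible experts have total weight at most $1/T$.

**Ranges.** Fix a cell, put $\mu=\Pi\ell|_A$, and let $i\in A^\circ$. In a plain tier, $\mu_i=\ell_i$ and $r_i=0$. In a compressed tier,

$$|\mu_i|\le\sqrt{\Pi_{ii}}\,\|\ell|_A\|\le\sqrt{2k_F},\qquad|r_i|\le1+\sqrt{2k_F}.$$

Here $k_F\le T$, because at most one vector is added per round. Also $\sqrt T\le\varepsilon T$. By the definition of $\rho_H$, both $|\mu_i|$ and $|r_i|/\rho_H$ are at most $3\varepsilon T\le1/(4\eta)$. Hence $\eta x_i\ge-\frac12-\eta-\frac14\ge-1$.

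**Bias.** The vector $z$ is an average of $m\ge1/a$ independent terms with mean $\mu$. Therefore

$$\operatorname{Var}z_i\le\frac1m\sum_{j\in A}\frac{\Pi_{ij}^2}{q_j}\le\frac{2a\Pi_{ii}}w=v_i.$$

Since $|\mu_i|\le1/(4\eta)$,

$$0\le\max\Big\{z_i,-\frac1{2\eta}\Big\}-z_i\le\Big(|z_i-\mu_i|-\frac1{4\eta}\Big)_+\le\eta(z_i-\mu_i)^2.$$

The audit term has mean $r_i=\ell_i-\mu_i$. It follows that

$$\ell_i-\eta v_i\le\mathbb E\hat\ell_i\le\ell_i.$$

This also holds when $\eta v_i>1$, since then $\hat\ell_i=0$. Part (a) follows, being immediate for experts outside the cells. Each cell has $\sum_{i\in A^\circ}q_iv_i\le2ak_F$, so (4) gives (b).

**Second moment.** For $i\in A^\circ$, the bound $1/\rho_H\le1+p/(\varepsilon w)$ gives

$$\mathbb Ex_i^2\le3\Big(\mu_i^2+v_i+1+r_i^2+\frac{p\,r_i^2}{\varepsilon w}\Big).$$

Moreover, $w(\|\mu\|^2+\|r\|^2)\le w|A|\le4q(A^\circ)$. Thus

$$\sum_{i\in A^\circ}q_i\mathbb Ex_i^2\le15\,q(A^\circ)+6ak_F+\frac{3p}\varepsilon\|r\|^2.$$

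Let $e$ be the component of $\ell|_F$ orthogonal to $V_F$. Then $\|r\|=\mathrm{dist}(\ell|_A,V_F|_A)\le\|e|_A\|$. Each expert lies in at most $\Lambda$ of the sets $A$, so the values $\|r\|^2$ over the cells of $F$ sum to at most $\Lambda\|e\|^2$. Experts outside the cells have $x_i^2\le4$. Summing and using (4) gives (c).

**Spending.** In one tier, sampling costs at most $(m-1)p\le\varepsilon$. Scouting costs at most $\rho pn=\varepsilon$ in expectation. By Cauchy–Schwarz and (1), the expected cost of auditing is at most

$$\varepsilon\sum_Hw|H|+\frac p{\varepsilon T}\sum_F|F|\big(1+\sqrt{2k_F}\big)\le2\varepsilon+\frac p{\varepsilon T}\Big(n+\frac{2n}J\sqrt{2JQ}\Big)\le2\varepsilon+\frac{4pn\sqrt D}{\varepsilon T}\le6\varepsilon.$$

Summing over tiers and adding the negligible experts gives (d). ∎

### A.2 ONE PHASE

Both lemmas below are conditional on the history at the start of the phase.

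**Lemma 11.** *The expected regret accumulated during phase $\varepsilon$, against any fixed expert, is at most $17\Lambda^2\varepsilon T$.*

*Proof.* If $\varepsilon>1$, the regret is at most $2T$. Suppose $\varepsilon\le1$. Whether a round belongs to the phase is determined before that round, so conditional expectations can be summed over the phase.

In a compressed tier, $\ell_t|_F$ is added to $V_F$ with conditional probability $\alpha\,\mathrm{dist}^2(\ell_t|_F,V_F)$. The final total dimension is at most $Q+J\le3Q$. The tier's contribution to $\mathbb E\sum_t\Gamma_t$ is therefore at most $\frac p\varepsilon\cdot\frac{3Q}\alpha=6BT$. Plain tiers contribute nothing. Hence $\mathbb E\sum_t\Gamma_t\le6\Lambda BT$.

By Lemma 10(a), the exponential-weights inequality of Appendix D applies to the vectors $x$. Take expectations and use Lemma 10. The regret of the phase is at most

$$\frac{\ln K}\eta+\eta T\big(15+6\Lambda^3B+18\Lambda^2B\big)+\big(2\eta\Lambda^3BT+1\big)+\big(8\Lambda\varepsilon T+1\big).$$

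Since $B\ge1$ and $\Lambda\ge4$, this is at most

$$12\Lambda^2\varepsilon T+15\eta\Lambda^3BT+8\Lambda\varepsilon T+2\le17\Lambda^2\varepsilon T.\qquad∎$$

**Lemma 12.** *For $\varepsilon\le1$, the probability that tier $G$ stops phase $\varepsilon$, at initialization or later, is at most $6\Lambda\Psi_G(\varepsilon)/B$.*

*Proof.* Fix a $(d,\sigma)$-approximation of $L_G$, and let $\Psi$ be the value of the bracket in (2). Plain tiers never stop a phase, and the claim is trivial if $\Psi\ge B$. So assume $\Psi<B<na$.

The inequality $\Psi<na$ forces $d<n$ and $p\sqrt d<a$. Hence $da+pn\sqrt d\le\Psi<B$, and

$$\frac dD=\max\Big\{\frac{da}B,\Big(\frac{pn\sqrt d}B\Big)^2\Big\}\le\frac\Psi B<1.$$

In particular $D\ge1$, so the tier does not stop the phase at initialization.

For the analysis, continue the scouting process of this tier until round $T$, ignoring all stops. Let $O=\{i\in G:p\sigma_i^2/\varepsilon>a\}$. For a group $F$, let $X_F$ be the submatrix of $L$ with rows $F$ and the remaining rounds as columns.

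In the approximating matrix, replace the rows in $O$ by the true rows. This gives an approximation of $X_F$ of rank at most $d+|O\cap F|$, with squared Frobenius error at most $T\sum_{i\in F\setminus O}\sigma_i^2$. By (1), all eigenvalues of $\alpha X_FX_F^\top$ are at most $T$. The Eckart–Young theorem therefore gives

$$\ln\det(I+\alpha X_FX_F^\top)\le(d+|O\cap F|)\ln(1+T)+\alpha T\sum_{i\in F\setminus O}\sigma_i^2.$$

Apply Lemma 1 to each group, and then apply Markov's inequality. The total dimension exceeds $Q$ with probability at most

$$\frac2Q\Big[(Jd+|O|)\Lambda+\alpha T\sum_{i\in G\setminus O}\sigma_i^2\Big]\le2\Lambda\Big[\frac{2d}D+\frac1B\sum_{i\in G}\min\Big\{a,\frac{p\sigma_i^2}\varepsilon\Big\}\Big]\le\frac{6\Lambda\Psi}B.$$

Take the infimum over approximations. ∎

### A.3 PROOF OF PROPOSITION 2

Let $\Sigma$ be the sum of the values $\varepsilon$ over the phases that are reached. The losses are fixed in advance, so the best expert is deterministic. Lemma 11 gives $\mathbb E[R_T]\le17\Lambda^2T\,\mathbb E\Sigma$. We always have $\Sigma\le4$.

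By Lemma 12 and the monotonicity of $\Psi_G$, a phase with $\varepsilon\ge\varepsilon_0$ is stopped with probability at most $12\Lambda^2\varepsilon_0^2/\varepsilon^2$. A phase with $\varepsilon>2\Lambda\varepsilon_0$ is reached only if phase $\varepsilon/2$ was stopped. Summing geometric series over the phase values,

$$\mathbb E\Sigma\le4\Lambda\varepsilon_0+\sum_{\varepsilon>2\Lambda\varepsilon_0}\frac{48\Lambda^2\varepsilon_0^2}\varepsilon\le52\Lambda\varepsilon_0.$$

Since $17\cdot52<900$, the proposition follows. ∎

## B PROOFS OF THE COROLLARIES

We use two consequences of monotonicity. The root for a minimum of functions is the minimum of their roots. If $N(\varepsilon_1)$ is within a factor $C$ of $\varepsilon_1^2T$, then $\varepsilon_N$ is within a factor $\sqrt C$ of $\varepsilon_1$. In particular, the root for a sum of boundedly many terms is within a constant factor of the largest individual root.

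*Proof of Corollary 4.* Since $d\le K$,

$$N_{d,\sigma}(\varepsilon)\asymp\min\Big\{K,\ 1+\frac{pK}\varepsilon,\ 1+\min\Big\{d,\frac{pd}\varepsilon\Big\}+pK\sqrt d+\frac{pK\sigma^2}\varepsilon\Big\}.$$

A constant term $x$ gives regret $\sqrt{xT}$, and a term $x/\varepsilon$ gives regret $x^{1/3}T^{2/3}$. Combining the terms proves the claim. ∎

*Proof of Corollary 6.* All experts lie in one tier, and its price cap satisfies $pK\asymp P$. Put $s=1/(2\beta+1)$ and $\varepsilon=(P/T)^{1/(2+s)}\in[T^{-1/2},1]$. Then

$$P\varepsilon^{-s}=\varepsilon^2T\le\min\{K,P/\varepsilon\}\le Ka.$$

For every $d$, at least one of $\sqrt d$ and $d^{-\beta}/\varepsilon$ is at least $\varepsilon^{-s}$. Thus $N_\tau(\varepsilon)\ge\varepsilon^2T$.

Conversely, take $d=\lceil4\varepsilon^{-2s}\rceil$. Both $\sqrt d$ and $d^{-\beta}/\varepsilon$ are then $O(\varepsilon^{-s})$. Also $\sqrt d/\varepsilon\le3T\le3K$, so $da\le3pK\sqrt d$. If this $d$ exceeds $K$, the option $Ka\le da$ gives the same bound. Thus $N_\tau(\varepsilon)=O(\varepsilon^2T)$.

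It follows that $\mathcal R[N_\tau]\asymp\varepsilon T=P^\gamma T^{1-\gamma}$. Apply Theorems 5 and 9. ∎

## C PROOF OF LEMMA 7

All matrices in this proof have the form

$$\ell_t(i)=p_1-p_i+x_t(i)/2,\qquad x_t(i)\in[0,1].$$

Assumption 2 ensures that these losses lie in $[0,1]$. The loss plus price of expert $i$ is $p_1+x_t(i)/2$.

For the last statement of the lemma, let $x_t(1)$ and $x_t(2)$ be independent fair bits, and set all other entries to $1/2$. The rank is at most $3$. The expected regret is at least $\frac14\mathbb E\big|\sum_t(x_t(1)-x_t(2))\big|\ge c_0\sqrt T$. We now prove the main statement.

**Construction.** Set $x_t(i)=1/2$ for $i\notin E$. Each $i\in E$ receives an independent table $u_i\in\{0,1\}^{2h_i^2}$. Under $\mathbb P_0$, each table is uniform among those with exactly $h_i^2$ ones. Under $\mathbb P_j$, for $j\in E$, table $u_j$ has $h_j^2-h_j$ ones instead.

In each round, independently draw $U_t$ and $Y_t$ uniformly from $(0,1)$, and draw a fair bit $Z_t$. For $i\in E$, set

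$$x_t(i)=\begin{cases}u_i(\lceil2h_i^2Y_t\rceil)&\text{if }U_t\le h_i\delta,\\ Z_t&\text{otherwise.}\end{cases}$$

Given the tables, every $x_t(i)$ has mean $1/2$, except that $x_t(j)$ has mean $(1-\delta)/2$ under $\mathbb P_j$. Call this the *untruncated* process.

Let $\nu$ be the first round at whose end, for some integer $h\in[1,1/\delta]$, more than $3h\delta T$ rounds have had $U_t\le h\delta$. Put $\nu=T$ if there is no such round. Since $\delta T\ge2$, the Chernoff bound gives, under every hypothesis,

$$\mathbb P(\nu<T)\le\sum_{h\ge1}(e^2/27)^{2h}\le1/8.$$

The actual loss matrix follows the untruncated process up to round $\nu$. After that round, it uses $x_t(i)=Z_t$ for all $i\in E$.

**Structure.** Property 1 is immediate. Replacing every $x_t(i)$ with $i\in E$ by $Z_t$ gives a matrix of rank at most $2$. Row $i$ differs from this matrix in at most $3h_i\delta T+1\le4h_i\delta T$ entries, each by at most $1/2$. This proves property 3. If all $h_i$ equal $h$, there are at most $2h^2+2$ distinct columns, which proves property 2.

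**Regret.** Run the learner on the untruncated process. Its choices up to round $\nu$ are the same as on the actual matrix. The event $\{t\le\nu\}$ is determined before round $t$, and after $\nu$ all experts have equal mean loss plus price. Hence

$$\mathbb E_0[R_T]\ge\mathbb E_0\sum_{t\le\nu}\sum_{i\in S_t\setminus\{I_t\}}p_i,\qquad\mathbb E_j[R_T]\ge\frac\delta4\,\mathbb E_j\sum_{t\le\nu}\mathbf 1\{I_t\ne j\}.\tag{5}$$

We may assume $\mathbb E_0[R_T]<\delta T/32$, since otherwise averaging over the random matrix proves the lemma.

Call a round *joint* if $|S_t\cap E|\ge2$. In the untruncated process, let $\mathcal E_j$ be the event that all of the following hold:

- (i) Expert $j$ is followed at most $T/2$ times.
- (ii) At most $1/(64\delta^2)$ rounds have $S_t\cap E=\{j\}$.
- (iii) At most $h_j^2/128$ distinct entries of $u_j$ are observed in joint rounds.

**Some $\mathcal E_j$ is likely under $\mathbb P_0$.** Average over $j$ with weights $\omega_j=\min\{1,ph_j\}/W$. At most one expert violates (i), so its average failure probability is at most $1/W\le1/8$. By Markov's inequality, the average failure probability of (ii) is at most $64\delta^2T/W\le1/8$.

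For (iii), let $o_j$ count the joint rounds $t\le\nu$ with $j\in S_t$. A joint round with $k$ members of $E$ has spending at least $(k-1)p/2\ge kp/4$. So (5) gives $\sum_j\mathbb E_0o_j\le4\mathbb E_0[R_T]/p$.

The variable $U_t$ is independent of $S_t$ and of the event $\{t\le\nu\}$. The expected number of entries of $u_j$ observed in those rounds is thus at most $h_j\delta\,\mathbb E_0o_j$. By Markov's inequality, the average failure probability of (iii) is at most

$$\mathbb P_0(\nu<T)+\sum_j\omega_j\frac{128\,\delta\,\mathbb E_0o_j}{h_j}\le\frac18+\frac{512\,\delta\,\mathbb E_0[R_T]}W\le\frac18+\frac1{32}.$$

Therefore some $j$ has $\mathbb P_0(\mathcal E_j)\ge1/2$. Fix this $j$ and write $h=h_j$.

**Change of measure.** We can generate the untruncated interaction from two independent tapes, together with further randomness whose law is the same under $\mathbb P_0$ and $\mathbb P_j$.

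The first tape supplies $x_t(j)$ in rounds with $S_t\cap E=\{j\}$. Its entries are i.i.d. Bernoulli, with mean $1/2$ under $\mathbb P_0$ and $(1-\delta)/2$ under $\mathbb P_j$. This is valid because the mean does not depend on how the table is arranged, and the variables $U_t,Y_t,Z_t$ of such a round affect no other observation.

The second tape lists the entries of $u_j$ in the order in which joint rounds first reveal them. These are draws without replacement from the table.

Given the further randomness, $\mathcal E_j$ is determined by the first $\lfloor1/(64\delta^2)\rfloor$ entries of the first tape and the first $\lfloor h^2/128\rfloor$ entries of the second. We bound the divergence from $\mathbb P_j$ to $\mathbb P_0$ on these prefixes.

Each entry of the first tape contributes at most $\delta^2$. On the second prefix, fewer than a quarter of the table entries have been drawn. So the conditional probability of a one lies in $[1/3,2/3]$ under $\mathbb P_0$, and differs under $\mathbb P_j$ by at most $2/(3h)$. Each such entry contributes at most $2/h^2$.

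By the chain rule, the total divergence is at most $1/32$. Pinsker's inequality gives $\mathbb P_j(\mathcal E_j)\ge1/2-1/8$, and so $\mathbb P_j(\mathcal E_j\cap\{\nu=T\})\ge1/4$. By (5),

$$\mathbb E_j[R_T]\ge\frac\delta4\cdot\frac T2\cdot\frac14=\frac{\delta T}{32}.$$

Averaging yields a fixed matrix with this expected regret. ∎

## D STANDARD TOOLS

**Exponential weights.** Suppose $q_1$ is uniform on $[K]$, $q_{t+1}(i)\propto q_t(i)e^{-\eta x_t(i)}$, and $\eta x_t(i)\ge-1$ for all $t$ and $i$. Then, for every $j$ and every number of rounds,

$$\sum_t\Big(\sum_iq_t(i)x_t(i)-x_t(j)\Big)\le\frac{\ln K}\eta+\eta\sum_t\sum_iq_t(i)x_t(i)^2.$$

**Eckart–Young.** The least squared Frobenius distance from a matrix $X$ to a matrix of rank at most $d$ is $\sum_{j>d}s_j(X)^2$.

**Divergences.** For Bernoulli laws, $D_{\mathrm{KL}}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. The divergence between two laws of a sequence is the expected sum of the conditional divergences. Total variation distance is at most $\sqrt{D_{\mathrm{KL}}/2}$.

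**Chernoff bound.** A binomial variable with mean $\mu$ exceeds $3\mu$ with probability at most $(e^2/27)^\mu$.
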